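# The Optimal Privacy Leakage of Distributed Time-Varying Nash Equilibrium Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much players must disclose, beyond the equilibrium itself, in order to track a moving Nash equilibrium while an eavesdropper reads every link. The games are strongly monotone and Lipschitz, with scalar actions, and the players share no secrets. The equilibrium starts from a known rest point, has a bounded $p$-th derivative, and is sampled with period $h$. We compare games that have the same equilibria and in which one player's gradients differ by at most $\delta\|x-x^*(t)\|^r$. Leakage is the largest Kullback–Leibler divergence between their transcripts, divided by $\delta^2$, over all $\delta>0$. For horizons long enough to require tracking, we find a threshold at $r=1+1/(2p)$. Above it, the optimal leakage per unit time has order $h^{2p(r-1)-1}$ for every tolerance $\varepsilon$, so accuracy costs no privacy beyond a constant factor. For $1\le r<1+1/(2p)$ and $\varepsilon$ at least of order $h^p$, it has order $\varepsilon^{2(r-1)-1/p}$, so faster sampling does not help. At the threshold our bounds match up to logarithms. A noisy prediction-correction algorithm attains the upper bounds. The lower bounds hold for every finite randomized interactive protocol and for all players but at most one.

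## 1 Introduction

Robots that guard a moving target and generators that bid against a changing demand must follow a Nash equilibrium (NE) that drifts in time. They do so by exchanging messages computed from private cost functions. Because the equilibrium keeps moving, this exchange never ends.

Prediction is the standard way to make tracking accurate (Simonetto et al., 2016). Chen, Ma, Yi and Hong (2022) brought it to networked games. They combined a $q$-step extrapolation with distributed gradient corrections, obtained an $O(h^2)$ error, and left privacy-protected tracking as an open direction. In centralized optimization, Kamijima, Marumo and Takeda (2025) reach $O(h^p)$ by Lagrange extrapolation.

Most work on privacy in games analyzes particular algorithms. Ye et al. (2019) trade accuracy for differential privacy in static games. Wang and Başar (2022) and Wang and Nedić (2024) combine privacy with exact convergence; see also the survey by Chen and Wang (2024). From this line of work we take the idea of comparing only costs that behave alike near the equilibrium. Private algorithms for online aggregative games appear in Lin et al. (2024) and Odeyomi, Ogunfunmi and Laba (2025). The impossibility results of Nozari, Tallapragada and Cortés (2015) and Liu, Farina and Ozdaglar (2025) use adjacent problems with different solutions. They do not say what is disclosed *in addition to* the solution.

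This paper determines that additional disclosure for tracking. Let $c_p$ bound the $p$-th derivative of the NE trajectory, let $r\ge1$ be the order of contact between the compared gradients, and put $r_*=1+1/(2p)$. In the model of Section 2, for horizons $T\gtrsim\max\{h,(\varepsilon/c_p)^{1/p}\}$, we prove the following.

1) For $r>r_*$, the optimal leakage is $\Theta(Tc_p^{2r-2}h^{2p(r-1)-1})$ at every tolerance $\varepsilon>0$. It vanishes as $h\to0$, although the number of messages grows.

2) For $1\le r<r_*$ and $\varepsilon\ge c_ph^p$, it is $\Theta(Tc_p^{1/p}\varepsilon^{2(r-1)-1/p})$. At $r=r_*$ it is $Tc_p^{1/p}$ up to logarithmic factors.

3) A distributed prediction-correction algorithm attains the upper bounds. One correction per update suffices once $\varepsilon$ exceeds a constant multiple of $c_ph^p$.

4) The lower bounds allow any finite amount of communication and advance knowledge of one's own future costs. At most one player can escape them.

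The lower bound is the main technical contribution. It hides a displacement of the equilibrium inside a random trajectory that fluctuates on all time scales. A protocol must spread its leakage over the whole horizon, and so cannot concentrate it where the displacement begins or ends. Stopping a protocol at its first informative message is an idea from secure computation (Kushilevitz, 1992; Maji, Prabhakaran and Rosulek, 2009). Averaging over a hidden position is familiar from information complexity (Bar-Yossef et al., 2004).

Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the main theorem, Section 5 illustrates it, and Section 6 concludes. The lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, $1_N$ is the all-ones vector, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Positive constants $c,C,C_0,C_1,\dots$ depend only on $p,r,\mu,\theta$ and the weighted graph. They never depend on $h,T,\varepsilon$ or $c_p$.

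## 2 Problem Formulation

There are $N\ge2$ players on a connected undirected graph with weights $a_{ij}$ and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. At time $kh$, for $k=1,\dots,K$, player $i$ controls $x_i\in\mathbb R$ and has a private cost $J_i^k:\mathbb R^N\to\mathbb R$. Write $T=Kh$, $F_i^k=\partial J_i^k/\partial x_i$ and $F^k=[F_i^k]_i$. Fix $0<\mu<\theta$, an integer $p\ge1$ and $c_p>0$. A game $\Gamma=(J_i^k)$ is *admissible* if it satisfies two assumptions.

**Assumption 1.** Each $F^k$ is $\mu$-strongly monotone and $\theta$-Lipschitz. Its unique zero, the NE, is denoted by $z_k$.

**Assumption 2.** We have $z_k=x^*(kh)$ for a curve $x^*$ that vanishes for $t\le0$ and whose $(p-1)$-th derivative is $c_p$-Lipschitz.

The known starting point separates the cost of tracking from that of first locating the equilibrium.

In a *protocol*, each player has an independent private random seed, and a fixed finite number of messages are sent. Messages take values in standard Borel spaces. The earlier messages determine the next sender. The next message is a measurable function of the earlier messages and of the sender's costs and seed. The eavesdropper sees the whole transcript $\Pi$, whose law is denoted by $P_\Gamma$.

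Player $i$ computes its actions $\hat z_{k,i}$ from $\Pi$, its costs and its seed. The protocol is *$\varepsilon$-accurate* if $\mathbb E\|\hat z_k-z_k\|^2\le\varepsilon^2$ for every $k$ and every admissible game. This definition imposes neither causality nor the graph, which strengthens the lower bound. Our algorithm respects both.

Two admissible games $\Gamma,\tilde\Gamma$ are *$i$-adjacent* if they have the same equilibria $z_1,\dots,z_K$ and differ only in the costs of player $i$. For $r\ge1$, set
$$
d_r(\Gamma,\tilde\Gamma)=\sup_{k,\;x\ne z_k}\frac{|F_i^k(x)-\tilde F_i^k(x)|}{\|x-z_k\|^r},
\qquad
\Lambda_i=\sup\frac{\mathrm{KL}(P_\Gamma\|P_{\tilde\Gamma})}{d_r(\Gamma,\tilde\Gamma)^2}.
$$
The second supremum is over $i$-adjacent pairs with $0<d_r<\infty$. We call $\Lambda_i$ the *leakage* of player $i$. The *optimal leakage* is the infimum of $\max_i\Lambda_i$ over $\varepsilon$-accurate protocols.

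**Remark 1.** Taking $r=1$ protects the slope of a player's gradient at the equilibrium. Taking $r=2$ protects what remains once that slope is known. The guarantee is required at all distances, as in metric privacy (Chatzikokolakis et al., 2013), and our lower bound uses this. It is a bound on Fisher information, the privacy measure of Farokhi and Sandberg (2019). We make no claim about guarantees tailored to a single distance.

The answer will be expressed through
$$
\nu=c_ph^p,\qquad M=\max\{1,\varepsilon/\nu\}^{1/p},\qquad
R=K\nu^{2r-2}\min\{1,\;M^{2p(r-1)-1}\}. \tag{1}
$$

## 3 Algorithm Design

Each player keeps an estimate $x^i\in\mathbb R^N$ of the whole equilibrium. Bold letters denote stacks of these estimates. Put
$$
\eta=\frac{\mu\lambda_2}{7N\theta^2\lambda_N},\qquad
\rho=\Big(1-\frac{\eta\mu}{2N}\Big)^{1/2},\qquad \gamma=\frac{1+\rho}{2}.
$$

**The prediction step design.** For an integer $q\ge1$, take the lags $\ell_j=1+jq$, $0\le j<p$, and the Lagrange weights
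$$
w_j=\prod_{j'\ne j}\frac{\ell_{j'}}{\ell_{j'}-\ell_j}.
$$
As $q\to\infty$, we have $w_0\to1$ and $w_j=O(1/q)$ for $j\ge1$. Fix the least $q$ for which $\Omega=\sum_j|w_j|$ satisfies $\rho\Omega<1$. For $p=2$ this is the predictor of Chen et al. (2022). Sparse filters of small $\ell^1$ norm were used for stability in sigma-delta modulation by Güntürk (2003).

**The correction step design.** Each player masks its partial gradient with noise of the size of the current error. The gradient is evaluated close to the equilibrium, where adjacent games nearly agree. Better prediction therefore reduces what has to be masked.

> **Algorithm 1** (Private distributed prediction-correction).
>
> **Initialization:** Choose integers $m\ge1$ (the stride) and $\tau\ge1$. Set $\sigma=c_p(mh)^p$ and $x_n^i=0$ for $n\le0$.
>
> At each sample $nm\le K$ with $n\ge1$, player $i$ does the following.
>
> 1. Predict $\hat x_n^{i,0}=\sum_jw_jx^i_{n-\ell_j}$.
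> 2. For $s=0,\dots,\tau-1$, exchange estimates with the neighbors, draw a fresh standard normal $\xi_n^{i,s}$, and set
> $$g_n^{i,s}=F_i^{nm}(\hat x_n^{i,s})+\sigma\gamma^s\xi_n^{i,s},$$
> $$\hat x_n^{i,s+1}=\hat x_n^{i,s}+\frac1{\lambda_N}\sum_ja_{ij}(\hat x_n^{j,s}-\hat x_n^{i,s})-\eta g_n^{i,s}e_i.$$
> 3. Set $x_n^i=\hat x_n^{i,\tau}$.
>
> **Actions:** For $nm\le k<(n+1)m$ with $n\ge0$, take the polynomial of degree less than $p$ through the points $(n'm,x^i_{n'})$, $n-p<n'\le n$. Play the $i$-th entry of its value at $k$.

## 4 Main Result

Lemmas 1 and 2 control the error of Algorithm 1. Lemmas 3 and 4 concern arbitrary protocols. The first lemma is a version of a standard estimate (Bianchi and Grammatico, 2020; Chen et al., 2022).

**Lemma 1.** *Without noise, a correction step at sample $k$ multiplies $\|\boldsymbol x-1_N\otimes z_k\|$ by at most $\rho$.*

**Lemma 2.** *There is $C_1\ge1$ such that, for every admissible game, all $m,\tau,n$ and $0\le s\le\tau$,*
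$$
\big(\mathbb E\|\hat{\boldsymbol x}_n^s-1_N\otimes z_{nm}\|^{2r}\big)^{1/(2r)}\le C_1\sigma\gamma^s .
$$
*Algorithm 1 is $C_1\sigma$-accurate. If $m=1$, it is $C_1\sigma\gamma^\tau$-accurate.*

We next construct the games for the lower bound. Select any two players and label them 1 and 2. Put
$$
\bar\mu=\frac{\theta+\mu}2,\qquad \beta=\frac{\theta-\mu}{2(\theta+\mu)},\qquad y_1=x_1-\beta x_2,\qquad y_2=x_2-\beta x_1 .
$$
Given $g>0$ and an integer $n_0\ge1$, let $S_n=[(n-1)g,(n+1)g]$ for $|n|\le n_0$, with the two outer intervals extended to half-lines. Let $(\varphi_n)$ be a smooth nonnegative partition of unity on $\mathbb R$, with $\varphi_n$ supported in $S_n$. For arrays $\alpha,\alpha'\in\mathbb R^{K\times(2n_0+1)}$, define $\Gamma(\alpha,\alpha')$ by
$$
F_1^k=\bar\mu\Big(y_1-\sum_n\alpha_{k,n}\varphi_n(y_2)\Big),\qquad
F_2^k=\bar\mu\Big(y_2-\sum_n\alpha'_{k,n}\varphi_n(y_1)\Big),
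$$
and $F_i^k=\bar\mu x_i$ for $i>2$. The cost $J_i^k$ is the integral of $F_i^k$ in $x_i$ from $0$.

Call $u\in\mathbb R^K$ *regular* if it samples a scalar curve that satisfies Assumption 2 with constant $c_p/10$. Let $[u]$ be the array whose $k$-th row is constantly $u_k$. Let $\zeta,\zeta'$ be independent arrays with independent entries of density $\iota^{-1}\cos^2(\pi t/(2\iota))$ on $[-\iota,\iota]$. For regular $u,v$, the *experiment $(u,v)$* runs the protocol on $\Gamma([u]+\zeta,[v]+\zeta')$.

These games are admissible once $\iota$ is small enough, uniformly in $u$ and $v$. Indeed, the Jacobian of $F^k$ is $\bar\mu(I+E)$ with $\|E\|\le\beta+O(\iota)<2\beta$. This gives Assumption 1 with room to spare. At the equilibrium,
$$
|y_1-u_k|\le\iota,\qquad |y_2-v_k|\le\iota . \tag{2}
$$
Interpolate these deviations with the functions $B(t/h-k)$, where
$$
B(t)=\max\{0,1-t^2\}^p .
$$
The map $(y_1,y_2)\mapsto(x_1,x_2)$ has norm at most 2, so Assumption 2 holds with constant $2\sqrt2c_p/10+O(\iota)<c_p$. We always take $\iota$ this small, and also $\iota\le\varepsilon/2$.

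Let $\varrho$ be the density of $\zeta$. Its score $\mathsf s=-\nabla\varrho(\zeta)/\varrho(\zeta)$ has mean zero and finite variance. In the experiment $(u,v)$, define a positive semidefinite quadratic form on arrays and a box of arrays by
$$
Q_{u,v}(\Delta)=\mathbb E\Big[\mathbb E\big[\langle\mathsf s,\Delta\rangle\mid\Pi\big]^2\Big],
$$
$$
\mathcal B_v=\big\{\Delta:\ |\Delta_{k,n}|\le\max\{0,\operatorname{dist}(v_k,S_n)-\iota\}^r\ \text{ for all }k,n\big\}.
$$
For a set $I$ of samples, let $\bar Q_{u,v}(I)$ be the maximum of $Q_{u,v}$ over the arrays in $\mathcal B_v$ whose rows outside $I$ vanish. Define $Q'_{u,v}$ for player 2 symmetrically.

**Lemma 3** (Leakage must be spread over time). *For regular $u,v$ and disjoint sets $I_1,I_2,\dots$ of samples,*
$$
\sum_j\bar Q_{u,v}(I_j)\le2\cdot4^r\bar\mu^2\Lambda_1 .
$$

**Lemma 4** (Some player must disclose first). *Let the protocol be $\varepsilon$-accurate. Fix $u^0,v^0,D\in\mathbb R^K$ such that $u^0+tD$ and $v^0+tD$ are regular for $t\in[0,1]$, and $\beta D_k\ge42\varepsilon$ for some $k$. Fix any decompositions*
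$$
[D]=\Delta_++\Delta_-=\Delta'_++\Delta'_- .
$$
*Let $U,V$ be independent and uniform on $[0,1]$, and put $u=u^0+UD$ and $v=v^0+VD$. Let $\Delta$ equal $\Delta_+$ if $V\le1/3$, equal $\Delta_-$ if $V\ge2/3$, and vanish otherwise. Define $\Delta'$ from $\Delta'_\pm$ and $U$ in the same way. Then*
$$
\mathbb E\,Q_{u,v}(\Delta)+\mathbb E\,Q'_{u,v}(\Delta')\ge\frac3{128}.
$$

**Theorem 1.** *Consider the games satisfying Assumptions 1 and 2. Let $r\ge1$ and $\varepsilon>0$, with $\varepsilon\ge\nu$ if $r=1$. Let $M$ and $R$ be given by (1).*

*(i) For suitable $m$ and $\tau$, Algorithm 1 is $\varepsilon$-accurate and has $\Lambda_i\le CR$ for every $i$, even if the actions are also observed. If $\varepsilon\ge C_1\nu$, one can take $\tau=1$.*

*(ii) Suppose $K\ge C_0M$. For every $\varepsilon$-accurate protocol and any two distinct players $i,j$,*
$$
\Lambda_i+\Lambda_j\ge
\begin{cases}
cR,& r\ne1+\frac1{2p},\\[2pt]
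cR\,(\log 2M)^{-2-4/p},& r=1+\frac1{2p}.
\end{cases}
$$

**Proof.** *Part (i).* All messages and actions are functions of the numbers $g_n^{i,s}$, and these functions do not depend on the game. Given the past, each $g_n^{i,s}$ is normal with variance $\sigma^2\gamma^{2s}$. For $i$-adjacent games only the conditional means of player $i$ differ, by at most $d_r\|\hat x_n^{i,s}-z_{nm}\|^r$. Data processing, the chain rule for divergence and Lemma 2 give
$$
\Lambda_i\le\frac Km\sum_{s<\tau}\frac{(C_1\sigma\gamma^s)^{2r}}{2\sigma^2\gamma^{2s}}
=CK\nu^{2r-2}m^{2p(r-1)-1}\sum_{s<\tau}\gamma^{2s(r-1)} . \tag{3}
$$

If $r<r_*$ and $\varepsilon\ge C_1\nu$, take $\tau=1$ and $m=\lfloor(\varepsilon/(C_1\nu))^{1/p}\rfloor\ge cM$. The algorithm is $\varepsilon$-accurate, and (3) is at most $CR$.

Otherwise take $m=1$ and the least $\tau\ge1$ with $C_1\nu\gamma^\tau\le\varepsilon$. Here $r\ge r_*$ or $M\le C$, so $R\ge cK\nu^{2r-2}$. For $r>1$, the last sum in (3) is bounded by a convergent geometric series. For $r=1$ it equals $\tau$, which is bounded because $\varepsilon\ge\nu$. This proves (i).

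*Part (ii).* Label the two players 1 and 2, and assume that their leakages are finite.

*Step 1: a trajectory that fluctuates on all scales.* Let $b_p$ be the Lipschitz constant of $B^{(p-1)}$. For levels $l=0,\dots,L$, put
$$
\omega_l=\frac1{80\,(1+\min\{l,L-l\})^2},\qquad
A_l=\Big(\frac34\Big)^p\frac{\nu\,2^{lp}\omega_l^2}{b_p}.
$$
Then $\sum_l\omega_l\le1/20$ and $\omega_L=1/80$. Choose the least $L\ge0$ with $\beta A_L\ge42\varepsilon$. We have $2^L\le CM$, so $K\ge2^{L+3}$ for a suitable $C_0$.

To coefficients $\kappa_{l,j}\in[0,1]$, with $0\le l\le L$ and $1\le j\le K$, associate the sequence
$$
u_k(\kappa)=\frac\nu{b_p}\sum_{l,j}2^{lp}\omega_l\,\kappa_{l,j}\,B(k/2^l-j).
$$
At any time at most two bumps per level are nonzero. The $p$-th derivative of the underlying curve is therefore at most $2c_p\sum_l\omega_l\le c_p/10$, and $u(\kappa)$ is regular. Let $\mathbb E_0$ denote expectation when $u$ and $v$ are generated by independent coefficients, all uniform on $[0,1]$.

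Take $g=\min_lA_l/24$. Take $n_0$ so that $n_0g$ exceeds every possible $u_k(\kappa)$. Then take $\iota\le g$ as small as was required above.

*Step 2: a hidden displacement.* Draw $a$ uniformly from $\{0,\dots,K-2^{L+2}\}$ and put $a'=a+2^{L+2}$. To each integer $k\in(a,a')$ assign
$$
l(k)=\max\big\{0,\lfloor\log_2\min\{k-a,a'-k\}\rfloor-1\big\},\qquad
j(k)=\lfloor k/2^{l(k)}+1/2\rfloor .
$$
Let $\mathcal J_a$ be the set of pairs $(l(k),j(k))$.

The bump assigned to $k$ is at least $(3/4)^p$ at $k$, and it is supported in $[a,a']$. Indeed, if $l(k)=0$ its support is $[k-1,k+1]$. If $l=l(k)\ge1$, its support lies within $\frac32 2^l$ of $k$, while both endpoints are at least $2^{l+1}$ away.

The center $2^lj$ of a pair in $\mathcal J_a$ lies in $[a,a']$, at distance less than $\frac92 2^l$ from an endpoint. Hence $\mathcal J_a$ has at most 10 pairs per level, and
$$
\Pr\{(l,j)\in\mathcal J_a\}\le20\cdot2^l/K . \tag{4}
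$$

Let $D$ be the sequence with coefficients $\omega_l$ on $\mathcal J_a$ and zero elsewhere. It vanishes outside $(a,a')$ and satisfies $D_k\ge A_{l(k)}$ inside. The midpoint has level $L$, so $\beta D_k\ge42\varepsilon$ there.

Generate $u^0$ and $v^0$ from independent coefficients, uniform on $[0,1-\omega_l]$ for pairs in $\mathcal J_a$ and on $[0,1]$ otherwise. Put $u=u^0+UD$ and $v=v^0+VD$ as in Lemma 4. All their coefficients lie in $[0,1]$. Given $a,U,V$, the joint density of these coefficients is at most
$$
\prod_l(1-\omega_l)^{-20}\le\Big(1-10\sum_l\omega_l\Big)^{-2}\le4 .
$$

For fixed $l$, the sets $I_{l,j}=\{k:\lfloor k/2^l+1/2\rfloor=j\}$ are disjoint. The density bound, (4) and Lemma 3 give
$$
\mathbb E\sum_{j:(l,j)\in\mathcal J_a}\bar Q_{u,v}(I_{l,j})
\le\frac{80\cdot2^l}K\,\mathbb E_0\sum_j\bar Q_{u,v}(I_{l,j})
\le\frac{C2^l\Lambda_1}K . \tag{5}
$$

*Step 3: splitting the displacement.* Let $(\Delta_+)_{k,n}=D_k$ when $ng\ge v_k^0+D_k/2$, and let it be zero otherwise. Put $\Delta_-=[D]-\Delta_+$. Define $\Delta'_\pm$ likewise from $u^0$, and let $\Delta,\Delta'$ be as in Lemma 4.

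If $\Delta_{k,n}\ne0$, then $v_k$ and $ng$ lie on opposite sides of $v_k^0+D_k/2$, and $v_k$ is at least $D_k/6$ from that point. Hence
$$
\operatorname{dist}(v_k,S_n)-\iota\ge D_k/6-2g\ge D_k/12 .
$$
Since $r\ge1$, we have $D_k\le12^rA_{l(k)}^{1-r}(D_k/12)^r$. Thus the rows of $\Delta$ assigned to $(l,j)$ form an array in $12^rA_l^{1-r}\mathcal B_v$ that is supported on $I_{l,j}$.

The function $\sqrt{Q_{u,v}}$ is a seminorm. Apply Minkowski's inequality across levels, Cauchy–Schwarz to the at most 10 pairs in each level, and then (5). This yields
$$
\big(\mathbb E\,Q_{u,v}(\Delta)\big)^{1/2}\le C\,\Sigma\,\sqrt{\Lambda_1/K},
\qquad \Sigma=\sum_{l=0}^L2^{l/2}A_l^{1-r}.
$$
The same bound holds for player 2. Apply Lemma 4 conditionally on $(a,u^0,v^0)$ and average. We obtain
$$
\Lambda_1+\Lambda_2\ge cK/\Sigma^2 . \tag{6}
$$

*Step 4: summing the scales.* With $b=p(r-1)-\frac12$,
$$
\Sigma\le C\nu^{1-r}\sum_{l=0}^L2^{-lb}\,(1+\min\{l,L-l\})^{4(r-1)} .
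$$
For $b>0$ the sum is bounded by a constant. For $b<0$ it is at most $C2^{-Lb}\le CM^{-b}$. For $b=0$ it is at most $(L+1)^{1+2/p}\le C(\log2M)^{1+2/p}$. Substitution into (6) proves (ii). ∎

The next corollary says that, under fast sampling, the algorithm discloses little beyond the equilibria and the Jacobians at them.

**Corollary 1.** *Let $\Gamma$ be admissible, and let each Jacobian $\nabla F^k$ be $H$-Lipschitz. Let $\bar\Gamma$ be the quadratic game with pseudo-gradients $\nabla F^k(z_k)(x-z_k)$. For $m=1$ and every $\tau$, Algorithm 1 satisfies*
$$
\mathrm{KL}(P_\Gamma\|P_{\bar\Gamma})\le CH^2c_p^2\,T\,h^{2p-1}.
$$

**Proof.** The conditional means of $g_n^{i,s}$ in the two games differ by at most $\frac H2\|\hat x_n^{i,s}-z_n\|^2$. Repeat the computation of (3) with $r=2$ and sum over the players. ∎

**Remark 2.** By Theorem 1(ii), at most one player has leakage below half the stated bound. This exception does occur. Suppose all other players publish their costs, and player $i$ computes and announces the equilibria. Then $\Lambda_i=0$.

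**Remark 3.** The threshold has a simple interpretation. Keeping the error near a level $e\ge\nu$ takes about $(c_p/e)^{1/p}$ updates per unit time, and each update leaks about $e^{2r-2}$. The product increases with $e$ exactly when $r>r_*$. In that range the players should track more accurately than they were asked to, for the sake of privacy alone.

## 5 Example

Consider an admissible one-dimensional surveillance game of the kind used by Chen et al. (2022). Robot $i$ balances following its own intruder against keeping the team centered on a target. Add to its cost the private term
$$
\frac{\delta}{r+1}\,|x_i-x_i^*(t)|^{r+1},
$$
continued linearly far from $x_i^*(t)$, and suppose the game remains admissible. The equilibrium formation is unchanged, and $d_r=\delta$. The term describes how firmly the robot would resist being pushed from its position.

Fix $c_p$ and take $c_ph^p\le\varepsilon$. For horizons as in Theorem 1(ii), the optimal leakage per unit time has the following order.

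| | $r=1$ | $r=4/3$ | $r=2$ |
|---|---|---|---|
| $p=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/3}$ | $h$ |
| $p=2$ | $\varepsilon^{-1/2}$ | $h^{1/3}$ | $h^3$ |
| $p=3$ | $\varepsilon^{-1/3}$ | $h$ | $h^5$ |

The middle column shows the role of prediction. If only the velocity of the formation is bounded, no sampling rate drives the worst-case leakage to zero. If its acceleration is bounded, the $q$-step predictor with noise does so.

Now suppose two versions of a robot's gradient agree within a fixed distance $d$ of the equilibrium. Then $d_r\le2\theta d^{1-r}$ for every $r\ge1$. Algorithm 1 with $m=\tau=1$ does not depend on $r$. By (3), on a fixed horizon the divergence between the two transcripts decays faster than every power of $h$.

## 6 Conclusion

For strongly monotone games with scalar actions, we determined how the unavoidable leakage of equilibrium tracking depends on the horizon, the sampling period, the tolerance and the smoothness of the motion. Privacy and accuracy conflict below the contact order $1+1/(2p)$ and are compatible above it. Noisy prediction-correction is order-optimal on both sides, within the ranges of Theorem 1. The logarithmic gap at the threshold and the sharp dependence on the graph and the condition number remain open.

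## 7 Appendix

### 7.1 Proof of Lemma 1

Write $\boldsymbol e=\boldsymbol x-1_N\otimes z_k=1_N\otimes\bar e+\boldsymbol e_\perp$, where the two parts are orthogonal and have norms $a$ and $b$. Let $\boldsymbol G(\boldsymbol x)=[F_i^k(x^i)e_i]_i$. This map is $\theta$-Lipschitz and vanishes at $1_N\otimes z_k$.

The new error is $W\boldsymbol e-\eta\boldsymbol G(\boldsymbol x)$, where $W$ is the consensus matrix. This matrix fixes $1_N\otimes\bar e$, preserves the orthogonal decomposition, and satisfies $\|W\boldsymbol e_\perp\|^2\le(1-\lambda_2/\lambda_N)b^2$.

Comparison with the point $1_N\otimes(z_k+\bar e)$ gives $\langle1_N\otimes\bar e,\boldsymbol G(\boldsymbol x)\rangle\ge\mu a^2/N-\theta ab$. Also $\langle W\boldsymbol e_\perp,\boldsymbol G(\boldsymbol x)\rangle\ge-\theta b(a+b)$. By Young's inequality,
$$
\langle W\boldsymbol e,\boldsymbol G(\boldsymbol x)\rangle\ge\frac{\mu}{2N}a^2-\frac{3N\theta^2}\mu b^2 .
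$$
The squared new error is therefore at most
$$
\Big(1-\frac{\eta\mu}N+\eta^2\theta^2\Big)a^2+\Big(1-\frac{\lambda_2}{\lambda_N}+\frac{6\eta N\theta^2}\mu+\eta^2\theta^2\Big)b^2 .
$$
We have $\lambda_2/\lambda_N=7\eta N\theta^2/\mu$, $\eta^2\theta^2\le\eta\mu/(2N)$ and $N\theta^2/\mu\ge\mu/N$. Hence both coefficients are at most $\rho^2$. ∎

### 7.2 Proof of Lemma 2

Let $E_n^s$ be the moment in the statement. Set $E_n^\tau=0$ for $n\le0$, which is consistent with Assumption 2. Lemma 1 and Minkowski's inequality give $E_n^{s+1}\le\rho E_n^s+C\sigma\gamma^s$. Since $\rho<\gamma$,
$$
E_n^s\le\rho^sE_n^0+C_2\sigma\gamma^s . \tag{7}
$$
The Lagrange remainder of the predictor applied to $x^*$ is at most $\sigma\prod_j\ell_j/p!$. Thus
$$
E_n^0\le\Omega\max_{n'<n}E_{n'}^\tau+C_3\sigma .
$$
By (7), $E_n^\tau\le\rho E_n^0+C_2\sigma$. Induction on $n$ now gives
$$
E_n^0\le\frac{\Omega C_2+C_3}{1-\rho\Omega}\,\sigma .
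$$
Substituting in (7) proves the moment bound.

For $m=1$, the action of player $i$ is the $i$-th entry of $x_n^i$, so the root-mean-square error is at most $E_n^\tau$. For general $m$, the actions extrapolate $p$ equally spaced outputs by less than one spacing. The weights are bounded in terms of $p$, and the remainder is at most $\sigma$. Enlarging $C_1$ completes the proof. ∎

### 7.3 Proof of Lemma 3

Fix $\Delta\in\mathcal B_v$. Let $P_t$ be the law of the transcript on $\Gamma([u]+\zeta+t\Delta,[v]+\zeta')$.

Condition on $\zeta,\zeta'$, and let $y_2^*$ be the value of $y_2$ at the equilibrium $z_k$ for $t=0$. By (2) and the definition of $\mathcal B_v$, we have $|\Delta_{k,n}|\le|y_2-y_2^*|^r$ whenever $y_2\in S_n$. Therefore
$$
\Big|\sum_n\Delta_{k,n}\varphi_n(y_2)\Big|\le|y_2-y_2^*|^r\le2^r\|x-z_k\|^r .
$$
In particular, the perturbation leaves every equilibrium in place. For small $|t|$, uniformly in $\zeta$ and $\zeta'$, it also preserves Assumption 1. The two games are then $1$-adjacent with $d_r\le2^r\bar\mu|t|$. Joint convexity of divergence gives
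$$
\mathrm{KL}(P_t\|P_0)\le4^r\bar\mu^2\Lambda_1t^2 .
$$

Let $f$ be a bounded function of $\Pi$ with mean zero under $P_0$, and let $Y=\mathbb E[\langle\mathsf s,\Delta\rangle\mid\Pi]$. The parameter $t$ only translates the compactly supported $C^1$ density $\varrho$. Hence $\int f\,dP_t=t\,\mathbb E[fY]+o(t)$.

The variational inequality for divergence states that
$$
\int tf\,dP_t-\log\int e^{tf}dP_0\le\mathrm{KL}(P_t\|P_0).
$$
Divide by $t^2$ and let $t\to0$. This gives $\mathbb E[fY]-\frac12\mathbb Ef^2\le4^r\bar\mu^2\Lambda_1$. Letting $f\to Y$ in $L^2$ yields
$$
Q_{u,v}(\Delta)\le2\cdot4^r\bar\mu^2\Lambda_1 . \tag{8}
$$

Finally, let $\Delta^j$ attain $\bar Q_{u,v}(I_j)$. Every signed sum $\sum_j\pm\Delta^j$ lies in $\mathcal B_v$, because the sets $I_j$ are disjoint. The average of $Q_{u,v}$ over all choices of signs equals $\sum_jQ_{u,v}(\Delta^j)$. Now apply (8). ∎

### 7.4 Proof of Lemma 4

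Draw $U,V$ and run the experiment $(u,v)$. Let $Z_2$ consist of $V$, $\zeta'$ and the seed of player 2. Let $Z_1$ consist of $U$, $\zeta$ and all other seeds. These two variables are independent.

Given the earlier messages, the next message is a function of $Z_1$ alone or of $Z_2$ alone. By induction, $Z_1$ and $Z_2$ are conditionally independent given any initial part of the transcript, and each message changes at most one of their two conditional laws. Conditional independence also holds at any stopping time, since there are finitely many messages.

Call a law on $[0,1]$ *balanced* if it gives mass at least $1/6$ to each of $[0,1/3]$ and $[2/3,1]$. The laws of $U$ and $V$ are initially balanced. Stop at the first message after which one of their conditional laws is unbalanced, or at the end if there is no such message. Let $\Pi'$ be the stopped transcript. Let $\mathcal E_1$ and $\mathcal E_2$ be the events that the stop is caused by $U$ and by $V$, respectively. On $\mathcal E_1$ the law of $V$ is still balanced, and symmetrically on $\mathcal E_2$.

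*i) Accuracy forces a stop.* Take $k$ with $\beta D_k\ge42\varepsilon$, and put
$$
\hat V=\frac{(1-\beta^2)\hat z_{k,1}-u_k-\beta v_k^0}{\beta D_k}.
$$
Since $(1-\beta^2)x_1=y_1+\beta y_2$, accuracy and (2) give
$$
\mathbb E(\hat V-V)^2\le\Big(\frac{\varepsilon+2\iota}{\beta D_k}\Big)^2\le\frac1{441}.
$$
Given $\Pi$, the variables $\hat V$ and $V$ are independent. Every real number is at distance at least $1/6$ from one of the two outer thirds. If the final law of $V$ is balanced, the conditional mean-square error is therefore at least $1/216$. It follows that
$$
\Pr(\mathcal E_1)+\Pr(\mathcal E_2)\ge1-\frac{216}{441}>\frac12 . \tag{9}
$$

*ii) An unbalanced law forces a large score.* Put
$$
X_\pm=\mathbb E[\langle\mathsf s,\Delta_\pm\rangle\mid U,\Pi'],\qquad X=X_++X_- .
$$
Changing $U$ translates the array of player 1 along $[D]$. So, for bounded $f$,
$$
\frac{d}{dt}\,\mathbb E[f(\Pi')\mid U=t]=\mathbb E\big[f(\Pi')\langle\mathsf s,[D]\rangle\mid U=t\big].
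$$
Let $I$ be either outer third, and put $\chi(t)=\int_0^t(\mathbf 1_I-\frac13)$. Then $\chi(0)=\chi(1)=0$ and $|\chi|\le2/9$. Multiply the last identity by $\chi(t)$ and integrate by parts. Since $f$ is arbitrary,
$$
\Pr(U\in I\mid\Pi')-\tfrac13=-\mathbb E[\chi(U)X\mid\Pi'] .
$$
On $\mathcal E_1$, the left side exceeds $1/6$ in absolute value for one choice of $I$. By Cauchy–Schwarz, $\mathbb E[X^2\mid\Pi']\ge9/16$ on $\mathcal E_1$.

*iii) The score is charged to $Q$.* Given $\Pi'$, the variables $X_\pm$ are independent of $V$. On $\mathcal E_1$ the law of $V$ is balanced, so
$$
\frac9{16}\le2\,\mathbb E[X_+^2+X_-^2\mid\Pi']
\le12\,\mathbb E\big[X_+^2\mathbf 1_{V\le1/3}+X_-^2\mathbf 1_{V\ge2/3}\mid\Pi'\big].
$$
Conditional independence also gives $X_\pm=\mathbb E[\langle\mathsf s,\Delta_\pm\rangle\mid U,V,\Pi']$. As $\Pi'$ is a function of $\Pi$, Jensen's inequality yields $\mathbb E[X_\pm^2\mid U,V]\le Q_{u,v}(\Delta_\pm)$. Taking expectations,
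$$
\mathbb E\,Q_{u,v}(\Delta)\ge\frac3{64}\Pr(\mathcal E_1).
$$
Add the symmetric inequality for player 2 and use (9). ∎
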